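# Stability Analysis of PDE-ODE Coupled Systems Beyond Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear second-order Partial Differential Equations (PDEs) on an interval, with polynomial coefficients and arbitrary full-rank boundary conditions, coupled with Ordinary Differential Equations (ODEs). We show that quadratic Lyapunov functions with polynomial semi-separable kernels are conservative for this class: they fail at every degree, coercive or not, for certain exponentially stable pairs of diffusion equations. We remove this obstruction by adding three Hardy operators to the parametrization. The resulting Linear Matrix Inequality (LMI) is feasible at some finite degree if and only if the system generates an exponentially stable analytic semigroup on $\mathbb R^m\times L_2$. For parabolic systems, feasibility is equivalent to well-posedness together with exponential stability, and the certified decay rates converge to the exact one. For non-parabolic systems with invertible leading coefficient, a variant gives a sufficient condition only. No bound on the degree is obtained.

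**Keywords:** PDE-ODE systems, Well-posedness, Converse Lyapunov theorem, Hardy operator, Linear Matrix Inequality, Sum of Squares.

## 1. Introduction

A distributed process exchanges signals with a lumped one in many models of heat transfer, chemical reactors and boundary control. The boundary conditions of such models may mix different components of the state, or the two ends of the domain. With the domain normalized to $[0,2]$, we study the systems

$$
\begin{aligned}
\dot x&=Ax+By,\\
\dot{\mathbf z}&=A_2(s)\mathbf z_{ss}+A_1(s)\mathbf z_s+A_0(s)\mathbf z+B_0(s)x+B_1(s)y,\\
y&=C_1\mathbf z_b+\int_0^2\big(C_a(s)\mathbf z+C_b(s)\mathbf z_s\big)\,ds,\\
B_c\mathbf z_b&=B_xx+\int_0^2B_I(s)\mathbf z\,ds .
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^m$, $\mathbf z(s)\in\mathbb R^n$ and $\mathbf z_b=\mathrm{col}(\mathbf z(0),\mathbf z(2),\mathbf z_s(0),\mathbf z_s(2))$. Throughout, the coefficients are real polynomials and $B_c\in\mathbb R^{2n\times4n}$ has full row rank. The interconnections of Das et al. (2018) are the case $B_x=0$, $B_I=0$.

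Das et al. (2018) parametrize Lyapunov functions by multipliers and integral operators with polynomial semi-separable kernels, now called Partial Integral (PI) operators. Their main theorem states that feasibility of an LMI implies exponential stability. It presupposes that the system generates a semigroup and that $\mathbf z_{ss}$ determines $\mathbf z$. The method was extended to wider classes of equations by Peet (2021) and Shivakumar et al. (2022). More recently, Peet (2026) gave a family of tests that includes non-coercive Lyapunov functions, and Jagt and Peet (2026) gave a test for well-posedness. These are sufficient conditions, although numerical experience suggests little conservatism (Peet et al., 2019).

Other LMIs for an ODE coupled with a diffusion equation use Legendre projections (Baudouin et al., 2019) or eigenfunctions (Lhachemi and Prieur, 2022). Baudouin et al. ask whether their own conditions become necessary at a finite order. For delay equations, a converse of this kind was proved by Bajodek et al. (2024).

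This paper makes two contributions. First, we prove that the PI tests above have no converse on the class (1), even for two diffusion equations with constant coefficients (Theorem 15). Second, we enlarge the class of Lyapunov operators by kernels such as $\eta/s^2$, $\eta<s$. These operators are bounded but not compact, and they can change boundary values. The resulting LMI is feasible exactly when (1) generates an exponentially stable analytic semigroup (Theorem 13). It therefore certifies every well-posed, exponentially stable parabolic system (1), whatever its boundary conditions, and it proves well-posedness at the same time. The theorem of Das et al. is a special case of the sufficiency statement.

Several of the tools are known.

- Agler and McCarthy (2022) studied the algebra generated by the Hardy operator and multiplication by $s$, including its commutation relation and its symbols modulo compact operators.
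- The relation between the Hardy operator and the shift is due to Brown et al. (1965).
- Our sum-of-squares theorem uses the separation method of Helton and McCullough (2004) and the commutator argument of Wielandt (1949).
- Testing a form against a transformed state is the idea of T-coercivity (Bonnet-Ben Dhia et al., 2010).
- Regularity of boundary conditions and its link with resolvent bounds are classical (Birkhoff, 1908; Agmon, 1962; see Hussein, 2020, for Laplacians on graphs).

Section 2 fixes the setting. Section 3 introduces the operators and their positivity conditions, and Section 4 collects the identities used later. Section 5 proves the main theorem. Section 6 gives examples on which PI tests fail, and Section 7 concludes. The longer auxiliary proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

We write $L_2=L_2(0,1)$ and $\mathrm{He}\,M=M+M^*$. Spaces are real and are complexified when needed. The letter $s$ also denotes multiplication by $s$. A *PI operator* has the form

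$$
(\mathcal Pf)(s)=S(s)f(s)+\int_0^sR_1(s,\eta)f(\eta)\,d\eta+\int_s^1R_2(s,\eta)f(\eta)\,d\eta \tag{2}
$$

with matrix polynomials $S,R_1,R_2$. We identify $\mathbb R^m$ with the constants in $L_2^m$, so (2) includes the operators of Das et al. (2018).

Semigroups are strongly continuous. The growth bound $\omega_0$ of a semigroup is the infimum of those $\omega$ for which its norm is $O(e^{\omega t})$.

### 2.2 PDE-ODE Coupled System

We fold the domain, so that both of its ends lie at $s=0$. Put $N=2n$ and

$$
z(s)=\mathrm{col}(\mathbf z(s),\mathbf z(2-s)),\qquad D(s)=\mathrm{diag}(A_2(s),A_2(2-s)),\qquad D_0=D(0).
$$

The state is $\xi=(x,z)\in X:=\mathbb R^m\times L_2^N$. For $k=1,2$, let $X_k$ be the space of states for which $\mathbf z$ has $k$ derivatives in $L_2(0,2)$. In $X_1$ the two halves of $z(1)$ are equal. In $X_2$ the two halves of $z_s(1)$ are, in addition, opposite. On $X_1$ we set

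$$
\gamma\xi=z(0),\qquad \jmath\xi=\mathrm{col}(x,z(0),z_s),\qquad \|\xi\|_1=\|\jmath\xi\|.
$$

The embedding $X_1\subset X$ is compact.

A *polynomial state* is an element of $X_1$ with $z$ polynomial. Such states are dense in $X_1$, and hence in each closed subspace of $X_1$ of finite codimension. A *polynomial functional* is a map $X\to\mathbb R^l$ whose components are inner products with polynomial states.

System (1) reads $\dot\xi=\bar{\mathbf A}\xi$, where

$$
\bar{\mathbf A}\xi=(0,Dz_{ss})+\mathcal L\jmath\xi+\mathcal G^*z_s(0), \tag{3}
$$

$\mathcal L$ is a PI operator and $\mathcal G$ is a polynomial functional.

Row operations bring $B_c\mathbf z_b$ to the form $\mathrm{col}(M_0z(0),\,M_1z_s(0)+M_2z(0))$, with $M_0$ and $M_1$ of full row rank. Let $E_i=\ker M_i$ for $i=0,1$, so that $\dim E_0+\dim E_1=N$. Using right inverses of $M_0$ and $M_1$, the boundary conditions become

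$$
z(0)-\mathcal F_0\xi\in E_0,\qquad z_s(0)-Mz(0)-\mathcal F_1\xi\in E_1, \tag{4}
$$

with a matrix $M$ and polynomial functionals $\mathcal F_0,\mathcal F_1$. The domain of $\bar{\mathbf A}$ is $\mathcal D=\{\xi\in X_2:(4)\text{ holds}\}$.

**Definition 1.** The system is:

- *well-posed* if $\bar{\mathbf A}$ generates a semigroup on $X$;
- *parabolic* if all eigenvalues of $D(s)$ have positive real part for every $s\in[0,1]$;
- *regular* if it is parabolic and $E_0\cap D_0^{1/2}E_1=\{0\}$.

Matrix powers are principal powers.

We use two elementary facts about a polynomial functional $\mathcal F$.

**(F1)** The space $X_c=\mathbb R^m\times C_c^\infty(0,1)^N$ is dense in $X$. Hence there is a linear map $\mathcal R:\mathcal FX\to X_c$ with $\mathcal F\mathcal R=I$. The map $\mathcal N=I-\mathcal R\mathcal F$ leaves $z$ unchanged near the endpoints, and $\mathcal F\mathcal N=0$. Unless stated otherwise, $\mathcal N$ refers to $\mathcal F=\mathrm{col}(\mathcal F_0,\mathcal F_1)$. In particular, $\mathcal D$ has codimension $N$ in $X_2$.

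**(F2)** If $\mathcal F$ takes values in $\mathbb R^N$, then $\ker(\gamma-\mathcal F)\subset X_1$ is dense in $X$. Indeed, a functional vanishing on this kernel equals $c^\top(\gamma-\mathcal F)$ on $X_1$, and this is bounded in the norm of $X$ only if $c=0$.

### 2.3 Lyapunov Stability Theorem

For $\alpha\in\mathbb R$ and $\nu\in\{0,1\}$, consider the inequality

$$
2\langle(\bar{\mathbf A}+\alpha)\xi,P\xi\rangle\le-\|\xi\|^2-\nu\|z_s\|^2\qquad(\xi\in\mathcal D). \tag{5}
$$

**Theorem 2.** *Suppose $\det D\neq0$ on $[0,1]$. Then $\lambda-\bar{\mathbf A}:\mathcal D\to X$ is Fredholm of index zero for every $\lambda$. If a bounded self-adjoint $P\succeq I$ satisfies (5), then the system is well-posed and $\omega_0<-\alpha$.*

*Proof.* The map $(x,z)\mapsto(x,-Dz_{ss})$ takes $X_2$ onto $X$ and has a kernel of dimension $N$. It differs from $\lambda-\bar{\mathbf A}$ by a compact operator. Restriction to $\mathcal D$ lowers the index by $N$, so the index is zero.

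By (5), $\bar{\mathbf A}+\alpha+(2\|P\|)^{-1}$ is dissipative for the equivalent inner product $\langle\cdot,P\cdot\rangle$. Thus $\lambda-\bar{\mathbf A}$ is injective for large $\lambda$, and therefore onto. The Lumer–Phillips theorem in Hilbert space gives the result. ∎

We also use the following standard result on forms (Kato, 1976, Chapters VI and IX).

**(S)** Let a Hilbert space $\mathcal V$ be densely and continuously embedded in $X$. Let $\mathfrak b$ be a bounded form on $\mathcal V$ with $\mathfrak b(\xi,\xi)\ge\delta\|\xi\|_{\mathcal V}^2-C\|\xi\|^2$, $\delta>0$, and let $\mathbf B$ be the associated operator. Then $-\mathbf B$ generates an analytic semigroup, the domain of $\mathbf B$ is dense in $\mathcal V$, and $\mathbf B^*$ is associated with the adjoint form.

Since $\|\mathbf Be^{-t\mathbf B}\|=O(1/t)$, the lower bound on $\mathfrak b$ gives $\|e^{-t\mathbf B}\|_{X\to\mathcal V}=O(t^{-1/2})$ for $0<t\le1$. The same holds for $\mathbf B^*$.

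## 3. Parametrization of the Class of Operators

**Definition 3.** For $j=0,1,2$, the Hardy operators on $L_2$ are

$$
(H_jf)(s)=\frac1{s^{j+1}}\int_0^s\eta^jf(\eta)\,d\eta=\int_0^1t^jf(st)\,dt. \tag{6}
$$

We denote by $\mathfrak A$ the real unital algebra generated by $s$, the $H_j$ and the $H_j^*$.

Minkowski's inequality gives $\|H_j\|\le(j+\frac12)^{-1}$. Since $sH_0f=\int_0^sf$, every PI operator is a matrix over $\mathfrak A$.

### 3.1 Composition and Adjoint of the Operators

The adjoint of $H_j$ is $(H_j^*f)(s)=s^j\int_s^1\eta^{-j-1}f(\eta)\,d\eta$. With $Jf=\int_0^1f$, we have

$$
\begin{gathered}
(2j+1)H_jH_j^*=H_j+H_j^*,\qquad H_0H_0^*-H_0^*H_0=J=sH_0+H_0^*s,\\
(I+jH_0)H_j=H_0,\qquad sH_0-H_0s=H_0sH_0 .
\end{gathered}\tag{7}
$$

The first line follows from Fubini's theorem. The second is checked on monomials, since $H_j$ multiplies the function $s^k$ by $1/(j+k+1)$.

**Lemma 4.** *Every element of $\mathfrak A$ has the form (2), with $S$ polynomial and $R_1,R_2\in\mathbb R[s^{\pm1},\eta^{\pm1},\log s,\log\eta]$.*

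*Proof.* Use induction on the length of a word in the generators. The kernels of words are nonnegative, so Tonelli's theorem applies. The kernel of a product is a sum of integrals in a variable $\theta$, taken over the three intervals into which $s$ and $\eta$ divide $(0,1)$.

The ring $\mathbb R[\theta^{\pm1},\log\theta]$ is closed under antiderivatives. The integral starting at $0$ is finite almost everywhere, because the product is a bounded operator. Its integrand therefore contains no negative power of $\theta$, and has an antiderivative in the ring that vanishes at $0$. ∎

Equality of two such operators can thus be imposed by comparing finitely many coefficients.

### 3.2 Positivity of the Operators

**Definition 5.** Let $g=s(1-s)$. Let $Z_d$ be the column of all words of length at most $d$ in the generators, each multiplied by an identity matrix of the required size. Define

$$
\Sigma_d=\{Z_d^*(T_0+gT_1)Z_d:\ T_0,T_1\text{ positive semidefinite matrices}\},\qquad \Sigma=\textstyle\bigcup_d\Sigma_d .
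$$

Thus $\Sigma$ consists of the finite sums of operators $\mathcal Y^*\mathcal Y$ and $\mathcal Y^*g\mathcal Y$, with $\mathcal Y$ a matrix over $\mathfrak A$. Its elements are positive, and it is preserved by $\mathcal M\mapsto\mathcal Y^*\mathcal M\mathcal Y$. By Lemma 4, membership in $\Sigma_d$ is an LMI constraint.

The *symbols* $\chi_t$, $t\in[0,1]$, and $\beta_\tau$, $\tau\in\mathbb R$, are the $*$-homomorphisms $\mathfrak A\to\mathbb C$ given by

$$
\chi_t(s)=t,\quad \chi_t(H_j)=0,\qquad \beta_\tau(s)=0,\quad \beta_\tau(H_j)=\frac1{j+\frac12+i\tau}. \tag{8}
$$

They act entrywise on matrices. Appendix A shows that they are well defined.

**Theorem 6.** *Let $\mathcal M=\mathcal M^*\in\mathfrak A^{k\times k}$ and $\delta>0$.*

*(a) If every symbol of $\mathcal M$ is $\succeq\delta I$, then $\mathcal M\succeq\delta I-K$ for some compact self-adjoint $K$.*

*(b) If $\mathcal M\succeq\delta I$, then $\mathcal M\in\Sigma$.*

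The proof is in Appendix A. Part (a) can also be read off from Agler and McCarthy (2022, Theorem 4.2).

## 4. Fundamental Identities

We first parametrize $\mathcal D$ without asking that $z_{ss}$ determine $z$.

**Lemma 7.** *There is a PI operator $\mathcal T$ mapping $L_2^{m+3N}$ onto $\mathcal D$ such that $\jmath\mathcal T$ and $\mathcal A:=\bar{\mathbf A}\mathcal T$ are PI operators.*

*Proof.* Give each $\xi\in\mathcal D$ the coordinates $\mathrm{col}(x,z(0),z_s(0),z_{ss})$. By Taylor's formula, $\xi$, $\jmath\xi$ and $\bar{\mathbf A}\xi$ are PI operators applied to these coordinates. Conditions (4) and the matching conditions at $s=1$ say that the coordinates are orthogonal, in $\mathbb R^{m+2N}\times L_2^N$, to finitely many polynomials. The orthogonal projection $\Pi_{\mathcal D}$ onto the set of coordinates is therefore a PI operator. Let $\mathcal Tf$ be the state with coordinates $\Pi_{\mathcal D}f$. ∎

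We write $\mathcal T_sf$ for the component $z_s$ of $\jmath\mathcal Tf$.

**Lemma 8.** *If $f,f_s\in L_2$, then*

$$
(H_1f)_s=H_2f_s,\quad (H_1f)(0)=\tfrac12f(0),\qquad (H_1^*f)_s=H_0^*f_s-f(1),\quad (H_1^*f)(0)=f(0).
$$

*Proof.* The first two identities follow from (6). Integration by parts gives $H_1^*f=f-sf(1)+sH_0^*f_s$, and differentiation yields the third. The fourth follows from $|(H_0^*f_s)(s)|\le s^{-1/2}\|f_s\|$. ∎

When $D_0$ is invertible, put $\mathcal F_*=D_0^{-\top}\mathcal G$ and

$$
\mathcal V=\{\xi\in X_1:(\gamma-\mathcal F_0)\xi\in E_0\},\qquad 
\mathcal V_*=\{\psi\in X_1:(\gamma-\mathcal F_*)\psi\perp D_0E_1\}.
$$

Both spaces carry the norm $\|\cdot\|_1$. They are dense in $X$ by (F2).

**Lemma 9.** *For $\xi\in\mathcal D$ and $\psi=(x',v)\in\mathcal V_*$ we have $-\langle\bar{\mathbf A}\xi,\psi\rangle=\mathfrak a(\xi,\psi)$, where*

$$
\mathfrak a(\xi,\psi)=\langle Dz_s,v_s\rangle+\langle D_sz_s,v\rangle-\langle\mathcal L\jmath\xi,\psi\rangle+\big(D_0(M\gamma+\mathcal F_1)\xi\big)^\top(\gamma-\mathcal F_*)\psi . \tag{9}
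$$

*The form $\mathfrak a$ is bounded on $X_1\times X_1$, and all its terms except the first are compact forms.*

*Proof.* Integrate by parts in (3). The term at $s=1$ vanishes by the matching conditions. The terms containing $z_s(0)$ add up to $(D_0z_s(0))^\top(\gamma-\mathcal F_*)\psi$. By (4) and the definition of $\mathcal V_*$, we may replace $z_s(0)$ here by $(M\gamma+\mathcal F_1)\xi$. The last three terms of (9) are bounded by $C\|\xi\|_1(\|\psi\|+|\gamma\psi|)$, which gives compactness. ∎

## 5. Lyapunov Stability Condition

To apply Lemma 9 to the derivative of $\langle\xi,P\xi\rangle$, we need a coercive $P$ that maps $\mathcal V$ into $\mathcal V_*$. It must also keep the first term of (9) positive, up to compact terms. A multiplier cannot always meet both requirements. We show that Hardy operators can.

### 5.1 Derivative of the Lyapunov Function

The requirements reduce to an interpolation problem on the strip $|\mathrm{Re}\,w|\le1$. Put $h(w)=(\frac32+w)^{-1}$.

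**Lemma 10.** *Suppose the system is regular, $S_0\succ0$ and $\mathrm{He}(D_0^\top S_0)\succ0$. Then there are real matrices $G_1,\dots,G_l$ and $\delta>0$ such that*

$$
p(w)=S_0+\sum_{k=1}^l\big(G_kh(w)^k+G_k^\top h(-w)^k\big) \tag{10}
$$

*satisfies, for all $\tau\in\mathbb R$,*

$$
p(i\tau)\succeq\delta I,\qquad \mathrm{He}\big(D_0^\top p(1+i\tau)\big)\succeq\delta I,\qquad p(\tfrac12)E_0\perp D_0E_1 . \tag{11}
$$

The proof is in Appendix B.

Call an operator $P$ on $X$ *admissible* if it is given by a matrix over $\mathfrak A$, preserves $X_1$, and satisfies $\jmath P=P'\jmath$ on $X_1$ for some matrix $P'$ over $\mathfrak A$. Admissible operators form an algebra and are bounded on $X_1$. By Leibniz's rule, every PI operator on $X$ that preserves $X_1$ is admissible.

**Theorem 11.** *Suppose the system is regular. Then there are constants $\delta,C>0$ and an admissible, self-adjoint, coercive operator $P_1$ such that $P_1\mathcal V\subset\mathcal V_*$ and*

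$$
\mathfrak a(\xi,P_1\xi)\ge\delta\|\xi\|_1^2-C\|\xi\|^2\qquad(\xi\in\mathcal V). \tag{12}
$$

*Moreover, $\bar{\mathbf A}$ generates an analytic semigroup $T(t)$, the space $\mathcal D$ is dense in $\mathcal V$, and $\|T(t)^*\|_{X\to\mathcal V_*}=O(t^{-1/2})$ for $0<t\le1$.*

*Proof. Step 1: the leading part.* The solution of $A_2^\top\tilde S+\tilde SA_2=I$ is continuous and positive definite on $[0,2]$. Replace it by a close symmetric polynomial approximation, and put $S(s)=\mathrm{diag}(\tilde S(s),\tilde S(2-s))$. Then $S$ and $\mathrm{He}(D^\top S)$ are positive definite on $[0,1]$.

Apply Lemma 10 with $S_0=S(0)$, and define

$$
\begin{aligned}
Q&=S+(1-s)\sum_k\big(G_kH_1^k+G_k^\top(H_1^*)^k\big)(1-s),\\
\hat Q&=S+(1-s)\sum_k\big(G_kH_2^k+G_k^\top(H_0^*)^k\big)(1-s),
\end{aligned}
$$

and $P_0=\mathrm{diag}(I_m,Q)$. We have $(Qz)(1)=S(1)z(1)$, so $P_0$ preserves the matching condition at $s=1$. Repeated use of Lemma 8 shows that $P_0$ is admissible and that

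$$
\gamma P_0=p(\tfrac12)\gamma\quad\text{on }X_1 .
$$

It also shows that $\xi\mapsto(Qz)_s-\hat Qz_s$ is compact from $X_1$ to $L_2^N$.

By (8), the symbols of $Q$ are $S(t)$ and $p(i\tau)$. Those of $\hat Q$ are $S(t)$ and $p(1+i\tau)$. By (11) and Theorem 6(a), both $P_0$ and $\mathrm{He}(D^\top\hat Q)$ are coercive up to compact operators.

*Step 2: the nonlocal boundary terms.* By (F1) and the density of polynomial states, there is a linear map $\Lambda$ from $\mathbb R^N$ to the polynomial states with $\gamma\Lambda=I$ and $\mathcal F_*\Lambda=0$. Put $W=I+\Lambda\mathcal F_*$. Then

$$
W^{-1}=I-\Lambda\mathcal F_*,\qquad(\gamma-\mathcal F_*)W=\gamma .
$$

Consider the polynomial functional

$$
\Theta=-p(\tfrac12)\big(\mathcal F_0+\gamma\mathcal F_*^*\Lambda^*\big)(W^*)^{-1},
$$

and write $\Theta\xi=\Theta_0x+\int_0^1\Theta_1z$. Define

$$
K_+\xi=\Big(0,\ (1-s)\Big[\Theta_0x+\int_s^1\Theta_1z\Big]\Big).
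$$

The distributed component of $K_+^*\xi$ is $\Theta_1(s)^\top\int_0^s(1-\eta)z(\eta)\,d\eta$. Hence $K_+$ and $K_+^*$ map $X$ boundedly into $X_1$, and $\gamma\,\mathrm{He}K_+=\Theta$.

The operator $\tilde P=W(P_0+\mathrm{He}K_+)W^*$ is self-adjoint and admissible. On $X_1$,

$$
(\gamma-\mathcal F_*)\tilde P=\big(p(\tfrac12)\gamma+\Theta\big)W^*=p(\tfrac12)(\gamma-\mathcal F_0).
$$

The last condition in (11) now gives $\tilde P\mathcal V\subset\mathcal V_*$.

*Step 3: coercivity.* The difference $\tilde P-P_0$ maps $X$ boundedly into $X_1$, so it is compact on both spaces. Thus $\tilde P\succeq\delta_1I-K$, with $\delta_1>0$ and $K$ compact and self-adjoint.

The polynomial states in $\mathcal V_*$ are dense in $X$. Choose a finite-dimensional space of them whose orthogonal projection $\Pi$ in $X$ satisfies $\|K-\Pi K\Pi\|\le\delta_1/2$. Then $P_1=\tilde P+\|K\|\Pi$ is admissible and coercive, and it maps $\mathcal V$ into $\mathcal V_*$.

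By Lemma 9 and Step 1, $\mathfrak a(\xi,P_1\xi)$ differs from $\langle z_s,D^\top\hat Qz_s\rangle$ by a compact form on $\mathcal V$. It is therefore at least $2\delta\|\xi\|_1^2$ minus a compact form, for some $\delta>0$. By Ehrling's lemma, that compact form is at most $\delta\|\xi\|_1^2+C\|\xi\|^2$. This proves (12).

*Step 4: generation.* Apply (S) to $\mathfrak b(\xi,\psi)=\mathfrak a(\xi,P_1\psi)$, using the inner product $\langle\cdot,P_1\cdot\rangle$ on $X$. By Lemma 9, the generator $-\mathbf B$ extends $\bar{\mathbf A}$. For large $\lambda$, the operator $\lambda-\bar{\mathbf A}$ is then injective, and it is onto by Theorem 2. Hence $\bar{\mathbf A}=-\mathbf B$.

Let $T(t)^\dagger$ be the adjoint in the new inner product. Then $T(t)^*=P_1T(t)^\dagger P_1^{-1}$. The stated bound follows, because $\|T(t)^\dagger\|_{X\to\mathcal V}=O(t^{-1/2})$ and $P_1:\mathcal V\to\mathcal V_*$ is bounded. ∎

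### 5.2 Conditions of Exponential Stability

For $\alpha\in\mathbb R$ and $\nu\in\{0,1\}$, consider the following LMI in the operator $\mathcal P$ on $L_2^{m+N}$:

$$
\begin{gathered}
\mathcal P-I\in\Sigma_d,\\
-\mathrm{He}\big(\mathcal T^*\mathcal P(\mathcal A+\alpha\mathcal T)\big)-\mathcal T^*\mathcal T-\nu\,\mathcal T_s^*\mathcal T_s\in\Sigma_d .
\end{gathered}\tag{13}
$$

We call (13) *feasible* if it has a solution for some $d$. Since $\mathcal T$ maps onto $\mathcal D$, the compression $P$ of a solution to $X$ satisfies $P\succeq I$ and (5).

**Lemma 12.**

*(i) If the system is well-posed, then $\det D\ne0$ on $[0,1]$. If the semigroup is analytic, then the system is parabolic.*

*(ii) If (13) is feasible with $\nu=1$, then the system is parabolic.*

*(iii) A well-posed parabolic system is regular.*

The proof is in Appendix C.

**Theorem 13.** *Consider (1), with polynomial coefficients and $B_c$ of full row rank, and let $\alpha\in\mathbb R$.*

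*(a) The LMI (13) with $\nu=1$ is feasible if and only if $\bar{\mathbf A}$ generates an analytic semigroup with $\omega_0<-\alpha$.*

*(b) Suppose the system is parabolic. For either value of $\nu$, the LMI (13) is feasible if and only if the system is well-posed and $\omega_0<-\alpha$.*

*(c) Suppose (13) is feasible with $\nu=0$. Then the system is well-posed if and only if $\det A_2\ne0$ on $[0,2]$, and in that case $\omega_0<-\alpha$.*

*Proof.* Part (c) follows from Theorem 2 and Lemma 12(i).

Suppose (13) is feasible with $\nu=1$. The system is parabolic by Lemma 12(ii), and it is well-posed with $\omega_0<-\alpha$ by Theorem 2. It is then regular by Lemma 12(iii), so the semigroup is analytic by Theorem 11.

Conversely, suppose the semigroup is analytic and $\omega_0<-\alpha$. Replacing $\bar{\mathbf A}$ by $\bar{\mathbf A}+\alpha$, we may take $\alpha=0$. The system is regular by Lemma 12. Let $P_1$, $\delta$ and $C$ be as in Theorem 11.

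*Step 1: removing the lower-order term in (12).* Following Datko (1970), put

$$
Y=\int_0^\infty T(t)^*T(t)\,dt\succeq0 .
$$

The norm $\|T(t)^*\|_{X\to\mathcal V_*}$ is $O(t^{-1/2})$ for $t\le1$. It decays exponentially for $t\ge1$, since $T(t)^*=T(1)^*T(t-1)^*$. Thus $Y:X\to\mathcal V_*$ is bounded.

For $\xi\in\mathcal D$, Lemma 9 gives $2\mathfrak a(\xi,Y\xi)=-2\langle\bar{\mathbf A}\xi,Y\xi\rangle=\|\xi\|^2$. By density, $2\mathfrak a(\xi,Y\xi)=\|\xi\|^2$ on $\mathcal V$. Hence

$$
\mathfrak a\big(\xi,(P_1+2CY)\xi\big)\ge\delta\|\xi\|_1^2\qquad(\xi\in\mathcal V).
$$

*Step 2: polynomial approximation of $Y$.* The embedding $\mathcal V_*\subset X$ is compact and dense. So $X$ has an orthonormal basis that is also an orthogonal basis of $\mathcal V_*$. The projections $\Pi_k$ onto its first $k$ elements are contractions, and converge strongly to $I$, in both spaces. Write

$$
\Pi_kY\Pi_k-Y=\Pi_kY(\Pi_k-I)+(\Pi_k-I)Y .
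$$

Since $\mathcal V\subset X$ is compact, both terms tend to zero in norm as maps $\mathcal V\to\mathcal V_*$.

Each $\Pi_kY\Pi_k$ is a finite sum $\sum_if_i\langle f_i,\cdot\rangle$ with $f_i\in\mathcal V_*$. Approximate the $f_i$ by polynomial states in $\mathcal V_*$. This gives an admissible $\tilde Y\succeq0$, with range in $\mathcal V_*$, such that

$$
\mathfrak a\big(\xi,(P_1+2C\tilde Y)\xi\big)\ge\tfrac\delta2\|\xi\|_1^2\qquad(\xi\in\mathcal V).
$$

Let $P$ be a large multiple of $P_1+2C\tilde Y$. Then $P\succeq2I$, $P\mathcal V\subset\mathcal V_*$, and

$$
q(\xi):=2\mathfrak a(\xi,P\xi)-\|\xi\|^2-\|z_s\|^2\ge\|\jmath\xi\|^2\qquad(\xi\in\mathcal V).
$$

*Step 3: the sum-of-squares certificate.* Extend $P$ by $2I$ on the orthogonal complement of $X$, and call the result $\mathcal P$. Theorem 6(b) gives $\mathcal P-I\in\Sigma$.

Since $P$ is admissible, (9) shows that $q(\xi)=\langle\jmath\xi,\mathcal M\jmath\xi\rangle$ for a self-adjoint matrix $\mathcal M$ over $\mathfrak A$. As in Lemma 7, the orthogonal projection $\Pi_{\mathcal V}$ onto $\jmath\mathcal V$ is a PI operator. The operator

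$$
\mathcal M'=\Pi_{\mathcal V}\mathcal M\Pi_{\mathcal V}+I-\Pi_{\mathcal V}
$$

satisfies $\mathcal M'\succeq I$, so $\mathcal M'\in\Sigma$ by Theorem 6(b).

By Lemma 9, the second operator in (13), with $\nu=1$, has the quadratic form $f\mapsto q(\mathcal Tf)$. It therefore equals $(\jmath\mathcal T)^*\mathcal M'(\jmath\mathcal T)$, which lies in $\Sigma$. This proves (a).

In (b), sufficiency of (13) is Theorem 2. For necessity, a well-posed parabolic system has an analytic semigroup, by Lemma 12(iii) and Theorem 11. Part (a) gives feasibility with $\nu=1$. Adding $\mathcal T_s^*\mathcal T_s\in\Sigma$ gives feasibility with $\nu=0$. ∎

In particular, a parabolic system is well-posed exactly when (13) is feasible for some real $\alpha$. In that case the supremum of the feasible $\alpha$ is the decay rate $-\omega_0$.

Theorem 13 contains the main theorem of Das et al. (2018, Section 5.2). The positive operators in their certificate have the form $\mathcal Y^*\mathcal Y$ with $\mathcal Y$ a PI operator, and rescaling and folding preserve this form. Divide their conditions by their constant $\epsilon$, and apply to the second the congruence by the PI operator that sends $f$ to the pair $(x,z_{ss})$ of $\mathcal Tf$. The result solves (13) with $\alpha=\nu=0$, so part (c) applies.

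## 6. Examples

The examples are treated analytically. We begin with an obstruction that applies to every coercive PI operator.

**Proposition 14.** *Let $P=\mathrm{diag}(0,S)+K$ be self-adjoint and coercive on $X$, where $S$ is a continuous symmetric multiplier on $[0,1]$ and $K$ is compact. Suppose $\langle\bar{\mathbf A}\xi,P\xi\rangle\le C\|\xi\|^2$ on $\mathcal D$ for some $C$. Then*

$$
S(0)\succ0,\qquad\mathrm{He}(S(0)D_0)\succeq0,\qquad S(0)E_0\perp D_0E_1 . \tag{14}
$$

The proof is in Appendix C. If (14) has no solution, the stability test of Das et al. (2018) fails at every degree. So does the well-posedness test of Jagt and Peet (2026, Corollary 13). For separated boundary conditions, (14) implies the same conditions for the diagonal block of $S(0)$ belonging to each endpoint.

In the rest of this section, $z=(z_1,z_2)$ is an unfolded state on $[0,1]$. Rescaling the domain affects neither regularity nor (14). For $\sigma>0$, consider

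$$
\begin{gathered}
\dot z=\Delta_\sigma z_{ss}-rz,\qquad \Delta_\sigma=\begin{bmatrix}1&0\\4-\sigma^2&\sigma^2\end{bmatrix},\\
z_2(0)=cz_1(0),\quad z_{2,s}(0)=z_{1,s}(0),\quad z_1(1)=0,\quad z_{2,s}(1)=0 .
\end{gathered}\tag{15}
$$

Here $z_{ss}$ determines $z$, so (15) belongs to the class of Das et al. (2018). The regularity condition always holds at the right end. At the left end, $E_0=\mathbb R(1,c)$ and $E_1=\mathbb R(1,1)$, and

$$
\Delta_\sigma(1,1)=(1,4),\qquad\Delta_\sigma^{1/2}(1,1)=\Big(1,\frac{4+\sigma}{1+\sigma}\Big).
$$

Thus (15) is well-posed exactly when $c\ne(4+\sigma)/(1+\sigma)$. It is then exponentially stable for all large $r$.

### 6.1 Two Diffusion Equations Coupled at the Boundary

Take $\sigma=2$ and $c=9$, so that $\Delta_\sigma=\mathrm{diag}(1,4)$. The eigenvalues of $\bar{\mathbf A}$ are $\mu^2-r$, where $\cosh(\mu/2)(7\cosh\mu-9)=0$. The semigroup is analytic and the resolvent is compact, so the eigenvalues determine $\omega_0$. Hence (13) with $\alpha=0$ is feasible exactly for

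$$
r>\operatorname{arcosh}^2(9/7)\approx0.546 .
$$

In contrast, (14) has no solution. For a block $\begin{bmatrix}a&-b\\-b&e\end{bmatrix}\succ0$, the second condition gives $b\le\frac45\sqrt{ae}$. The third requires $a-13b+36e=0$, whereas $a-13b+36e\ge(12-\frac{52}5)\sqrt{ae}>0$.

One Hardy term removes the obstruction. The function

$$
V=30\|z_1\|^2+\|z_2\|^2-12\langle H_1z_1,z_2\rangle
$$

is coercive, because $\|H_1\|\le\frac23$. Integrate $\dot V$ by parts using Lemma 8. The flux terms at $s=0$ add up to $(-60-72+108+24)z_1(0)z_{1,s}(0)=0$, and

$$
\dot V+2rV=-60\|z_{1,s}\|^2-8\|z_{2,s}\|^2+\langle(12H_0+48H_2)z_{1,s},z_{2,s}\rangle+12z_1(0)z_2(1).
$$

We have $\|12H_0+48H_2\|\le43.2<2\sqrt{60\cdot8}$, and the last term is at most $\epsilon\|z_s\|^2+C_\epsilon\|z\|^2$. So this $V$ proves exponential stability for all large $r$.

### 6.2 Stable Systems Without a Polynomial-Kernel Lyapunov Function

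Proposition 14 leaves room for Lyapunov functions that are not coercive, or not bounded, on $L_2$. The next result excludes these as well.

**Theorem 15.** *Let $c=2$. There is $\sigma_0>0$ such that the following holds whenever $0<|\sigma-2|<\sigma_0$. For all large $r$, system (15) is exponentially stable and (13) is feasible with $\alpha=0$. However, for no $r\in\mathbb R$ do there exist a self-adjoint PI operator $\mathcal Q\succeq0$ and $\epsilon>0$ such that*

$$
V=\langle z_{ss},\mathcal Qz_{ss}\rangle,\qquad\dot V=2\langle z_{ss},\mathcal Q(\bar{\mathbf A}z)_{ss}\rangle
$$

*satisfy, on the domain of $\bar{\mathbf A}^2$,*

$$
\dot V\le0,\qquad V-\dot V\ge\epsilon\|z\|^2 . \tag{16}
$$

The proof is in Appendix D. A polynomial solution of any of the tests in Das et al. (2018), Peet (2021) or Peet (2026, Lemmas 7–9) yields such a $V$. Indeed, each test gives $V\ge0$ and $\dot V\le0$, together with either $V\ge\epsilon\|z\|^2$ or $\dot V\le-\epsilon\|z\|^2$. All these tests therefore fail on this system, at every degree.

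## 7. Conclusions

For second-order PDE-ODE systems with polynomial coefficients, boundary conditions can cause a conservatism that no increase in polynomial degree removes. Adding three Hardy operators gives an LMI hierarchy that characterizes exponentially stable analytic semigroups in this class. In the parabolic case it characterizes well-posedness and the decay rate under arbitrary full-rank boundary conditions.

The proof of Theorem 6(b) gives no degree bound, and the hierarchy has not been tested numerically. For non-parabolic systems, such as beam and Schrödinger equations, only Theorem 13(c) provides a stability certificate. Converse results for these, and for equations of higher order, are left for future work.

## Appendix A. Proof of Theorem 6

*Step 1: the symbols exist.* For each assignment in (8) other than $\chi_0$, we find unit vectors $f_k$ such that $\|bf_k-\lambda_bf_k\|\to0$ for every generator $b$, where $\lambda_b$ is the assigned value.

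For $\chi_t$ with $t>0$, take normalized indicators of intervals shrinking to $t$. They tend weakly to zero, and $H_j,H_j^*$ are compact on functions supported in $[t/2,1]$.

For $\beta_\tau$, use the unitary map $f\mapsto F(y)=e^{-y/2}f(e^{-y})$ onto $L_2(0,\infty)$. It turns $s$ into multiplication by $e^{-y}$, and $H_j$ into

$$
F\mapsto\int_0^\infty e^{-(j+1/2)t}F(\cdot+t)\,dt .
$$

Take $F_k=k^{-1/2}e^{-i\tau y}\mathbf 1_{[k,2k]}$.

The property passes to sums and products. So these symbols are well defined, and $\mathcal M\succeq\delta I$ implies that each symbol of $\mathcal M$ is $\succeq\delta I$. The same holds for $\chi_0=\lim_{t\to0}\chi_t$.

*Step 2: representations that annihilate $J$.* Let $\pi$ be a unital $*$-representation of $\mathfrak A$ by bounded operators on a complex Hilbert space, with $\pi(g)\succeq0$ and $\pi(J)=0$. We claim that $\pi(\mathcal M)\succeq\delta I$ whenever all symbols of $\mathcal M$ are $\succeq\delta I$.

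Put $\mathsf s=\pi(s)$, $\mathsf h=\pi(H_0)$ and $\mathsf v=\mathsf s\mathsf h$. By (7), $\mathsf h$ is normal, $\mathsf v$ is skew-adjoint, and $\mathsf s\mathsf v-\mathsf v\mathsf s=\mathsf v^2$. Induction gives $\mathsf s\mathsf v^k-\mathsf v^k\mathsf s=k\mathsf v^{k+1}$. Since $\mathsf v$ is normal,

$$
k\|\mathsf v\|^{k+1}\le2\|\mathsf s\|\,\|\mathsf v\|^k\quad\text{for all }k .
$$

Hence $\mathsf s\mathsf h=0$, and (7) then gives $\mathsf h\mathsf s=0$.

Thus $\mathsf s$ and $\mathsf h$ generate a commutative unital C\*-algebra. If a character takes the values $t$ and $\zeta$ on them, then

$$
t\in[0,1],\qquad t\zeta=0,\qquad|\zeta|^2=2\,\mathrm{Re}\,\zeta .
$$

Either $\zeta=0$, or $t=0$ and $\zeta=(\frac12+i\tau)^{-1}$ for some real $\tau$. In particular $I+j\mathsf h$ is invertible, and $\pi(H_j)=(I+j\mathsf h)^{-1}\mathsf h$ by (7). Every character composed with $\pi$ is therefore one of the symbols (8). The claim follows.

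*Step 3: part (a).* Apply Step 2 to a faithful representation of the Calkin algebra of $L_2$, restricted to $\mathfrak A$. It shows that the negative part of $\mathcal M-\delta I$ is compact.

*Step 4: $I$ is an order unit for $\Sigma$.* Call $b\in\mathfrak A^{k\times k}$ *dominated* if $rI-b^*b\in\Sigma$ for some $r>0$. Dominated elements form an algebra, because

$$
\begin{gathered}
2a^*a+2b^*b-(a+b)^*(a+b)=(a-b)^*(a-b),\\
rr'I-(ab)^*ab=b^*(rI-a^*a)b+r(r'I-b^*b).
\end{gathered}
$$

Constant matrices are dominated. So is $s$, since $1-s^2=(1-s)^2+2g$. By (7), $U_j=I-(2j+1)H_j^*$ satisfies $U_j^*U_j=I$, so $I-U_jU_j^*$ is an orthogonal projection and lies in $\Sigma$. Hence $U_j$ and $U_j^*$ are dominated, and so is every element.

For self-adjoint $b$ and large $r$, it follows that

$$
(r+1)I\pm2b=(rI-b^2)+(I\pm b)^2\in\Sigma .
$$

Thus $I$ is an algebraic interior point of $\Sigma$.

*Step 5: part (b).* Suppose $\mathcal M\succeq\delta I$ but $\mathcal M\notin\Sigma$. By the algebraic Hahn–Banach theorem, there is a linear functional $\ell$ on the self-adjoint elements with

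$$
\ell\ge0\text{ on }\Sigma,\qquad\ell(I)=1,\qquad\ell(\mathcal M)\le0 .
$$

Give $\mathfrak A^{1\times k}$ the semidefinite inner product $\frac12\ell(\mathrm{He}(\mathcal Y^*\mathcal Z))$. Take the quotient by null vectors, complete it, and complexify it. By Step 4, left multiplication defines a unital $*$-representation $\pi$ of $\mathfrak A$ by bounded operators, with $\pi(g)\succeq0$. The $k$ unit rows together form a unit vector $e$ with $\langle e,\pi(\mathcal M)e\rangle=\ell(\mathcal M)\le0$.

Let $(\phi_i)$ be an orthonormal basis of the range of the projection $\pi(J)$. Since $JbJ=\langle1,b1\rangle J$ for $b\in\mathfrak A$, we have

$$
\langle\pi(a)\phi_i,\pi(b)\phi_j\rangle=\delta_{ij}\langle a1,b1\rangle .
$$

The space $\mathfrak A1$ contains the polynomials. On the closed span of the vectors $\pi(a)\phi_i$, the representation $\pi$ is therefore a direct sum of copies of the action on $L_2$. So $\pi(\mathcal M)\succeq\delta I$ there.

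The orthogonal complement of this span is invariant, and $\pi(J)=0$ on it. Steps 1 and 2 give $\pi(\mathcal M)\succeq\delta I$ there too. This contradicts $\ell(\mathcal M)\le0$. ∎

## Appendix B. Proof of Lemma 10

*Step 1: a holomorphic solution.* By regularity, $\mathbb R^N=D_0^{-1/4}E_0\oplus D_0^{1/4}E_1$. Choose a real $G\succ0$ for which these two subspaces are $G$-orthogonal. Choose $\kappa<\pi/2$ larger than $|\arg\lambda|$ for every eigenvalue $\lambda$ of $D_0$. Define

$$
p_0(w)=\frac{(D_0^\top)^{-(1+w)/2}\,G\,D_0^{-(1-w)/2}}{\cos\kappa w}.
$$

Fix $b\in(1,\pi/(2\kappa))$. The function $p_0$ is holomorphic near the strip $|\mathrm{Re}\,w|\le b$. By the choice of $\kappa$, it decays exponentially in this strip. It is real for real $w$, and $p_0(-w)^\top=p_0(w)$. Moreover,

$$
\begin{gathered}
p_0(i\tau)=\frac{\big(D_0^{-(1-i\tau)/2}\big)^*\,G\,D_0^{-(1-i\tau)/2}}{\cosh\kappa\tau},\qquad
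D_0^\top p_0(1+i\tau)=\frac{\big(D_0^{i\tau/2}\big)^*\,G\,D_0^{i\tau/2}}{\cos(\kappa(1+i\tau))},\\
(D_0e_1)^\top p_0(\tfrac12)e_0=\frac{(D_0^{1/4}e_1)^\top G\,D_0^{-1/4}e_0}{\cos(\kappa/2)}=0\qquad(e_i\in E_i).
\end{gathered}
$$

Since $\mathrm{Re}\cos(\kappa(1+i\tau))=\cos\kappa\cosh\kappa\tau>0$, both $p_0(i\tau)$ and $\mathrm{He}(D_0^\top p_0(1+i\tau))$ are positive definite for every $\tau$.

*Step 2: uniform bounds.* Put

$$
\rho(w)=\frac{\frac14-w^2}{\frac94-w^2}=1-\tfrac23\big(h(w)+h(-w)\big),\qquad p_1=\rho S_0+tp_0 .
$$

As $\rho(\frac12)=0$, the function $p_1$ satisfies the third condition in (11). As $\rho\to1$ at infinity, $\rho S_0$ satisfies the first two for $|\tau|\ge\tau_0$, with some $\delta>0$ and $\tau_0$. Adding $tp_0$ with $t>0$ preserves this. For large $t$ it also secures both conditions on $|\tau|\le\tau_0$. Fix such a $t$.

*Step 3: rational approximation.* Cauchy's formula on the strip gives $p_0(w)=f(w)+f(-w)^\top$ for $|\mathrm{Re}\,w|\le1$, where

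$$
f(w)=\frac1{2\pi}\int_{\mathbb R}\frac{p_0(-b+iy)}{w+b-iy}\,dy .
$$

The function $f$ is holomorphic for $\mathrm{Re}\,w>-b$ and real for real $w$. It tends to zero at infinity in $\mathrm{Re}\,w\ge-1$. The map $h$ takes this closed half-plane, with infinity added, onto the disc $|h-1|\le1$, and $h(\infty)=0$. Hence $f$ is a uniform limit there of real matrix polynomials in $h$ without constant term. Consequently, $p_1$ is a uniform limit on $|\mathrm{Re}\,w|\le1$ of functions $\tilde p$ of the form (10).

Put $\Omega=p_1(\frac12)-\tilde p(\frac12)$ and $\varphi=4h(1-h)$. Then $\varphi(\frac12)=1$ and $\varphi(-\frac12)=0$. The function

$$
p(w)=\tilde p(w)+\Omega\,\varphi(w)+\Omega^\top\varphi(-w)
$$

has the form (10) and equals $p_1$ at $w=\frac12$. It satisfies (11) once $\tilde p$ is close enough to $p_1$. ∎

## Appendix C. Proofs of Lemma 12 and Proposition 14

*Lemma 12(i).* Let $\phi\in C_c^\infty(0,1)$ and $e\in\mathbb C^N$. The state $\xi_\mu=\mathcal N(0,\phi\,\mathrm e^{i\mu s}e)$ lies in $\mathcal D$. By the Riemann–Lebesgue lemma, the correction made by $\mathcal N$ tends to zero in $X_2$ as $\mu\to\infty$.

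Suppose the system is well-posed, and fix a large real $\omega$. The open mapping theorem gives

$$
\|z_{ss}\|\le C\|(\lambda-\bar{\mathbf A})\xi\|\qquad(\xi\in\mathcal D)
$$

for $\lambda=\omega$. If the semigroup is analytic, then $(\omega-\bar{\mathbf A})(\lambda-\bar{\mathbf A})^{-1}$ is uniformly bounded for $\mathrm{Re}\,\lambda\ge\omega$, so the estimate holds uniformly for these $\lambda$.

Insert $\xi_\mu$ and $\lambda=\omega+\mu^2\lambda_0$, where $\lambda_0=0$ in general and $\mathrm{Re}\,\lambda_0\ge0$ in the analytic case. Divide by $\mu^2$ and pass to the limit. This gives $\|\phi e\|\le C\|\phi(\lambda_0+D)e\|$. Since $\phi$ is arbitrary, $|e|\le C|(\lambda_0+D(s))e|$ on $[0,1]$. Both assertions follow.

*Lemma 12(ii).* Let $S(t)\succeq I$ be the lower right $N\times N$ block of $\chi_t(\mathcal P)$. Every word containing some $H_j$ or $H_j^*$ is compact on functions supported in $\operatorname{supp}\phi$. Hence $P\xi_\mu-(0,S\phi\,\mathrm e^{i\mu s}e)\to0$.

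Insert $\xi_\mu$ in the complexification of (5), divide by $\mu^2$, and pass to the limit. Since $\phi$ and $e$ are arbitrary, $\mathrm{He}(SD)\succeq I$ on $[0,1]$. Evaluating this on eigenvectors of $D(s)$ proves parabolicity.

*Boundary layers.* Let $u$ be a Schwartz function on $[0,\infty)$ with $u(0)\in E_0$ and $u'(0)\in E_1$. Write $u_\mu(s)=\mu^{1/2}u(\mu s)$, and let $\vartheta$ be a smooth cutoff equal to $1$ near $0$ and to $0$ near $1$. By (4) and (F1),

$$
\xi_\mu=\mathcal N\big(0,\vartheta(s)(I+sM)u_\mu\big)\in\mathcal D .
$$

The correction made by $\mathcal N$ is $O(\mu^{-1/2})$ in $X_2$. All terms of $\bar{\mathbf A}\xi_\mu$ that do not contain $u''$ are $O(\mu^{3/2})$ in $X$. Since $u_\mu$ concentrates at $0$, we obtain, in $X$,

$$
\xi_\mu-(0,u_\mu)\to0,\qquad\mu^{-2}\bar{\mathbf A}\xi_\mu-\big(0,(D_0u'')_\mu\big)\to0 . \tag{17}
$$

*Lemma 12(iii).* Suppose $0\ne e\in E_0\cap D_0^{1/2}E_1$, and take $u(y)=\exp(-yD_0^{-1/2})e$. This is a Schwartz function with $u(0)\in E_0$, $u'(0)\in E_1$ and $D_0u''=u$. By (17), $\|\xi_\mu\|\to\|u\|>0$ while $\mu^{-2}\|(\mu^2-\bar{\mathbf A})\xi_\mu\|\to0$. This contradicts the Hille–Yosida bound $\|(\lambda-\bar{\mathbf A})^{-1}\|=O(1/\lambda)$. ∎

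*Proposition 14.* Testing the coercivity of $P$ on unit vectors concentrating at $0$ gives $S(0)\succ0$. The boundary layers $\xi_\mu$ tend weakly to zero, so $K\xi_\mu\to0$. By (17), the hypothesis gives $\int_0^\infty(D_0u'')^\top S(0)u\le0$. Equivalently,

$$
(D_0u'(0))^\top S(0)u(0)+\int_0^\infty(D_0u')^\top S(0)u'\ge0 .
$$

Taking $u=\phi e$, with $\phi\in C_c^\infty(0,\infty)$ and $e$ real, gives the second condition in (14). With $u(0)$ fixed, $u'(0)$ can be changed to any element of $E_1$ with an arbitrarily small change in the integral. The first term is linear in $u'(0)$, so it must vanish. This is the third condition. ∎

## Appendix D. Proof of Theorem 15

For $c=2$, system (15) is regular whenever $\sigma\ne2$. The first assertion thus follows from Theorems 11 and 13. For the second, suppose that (16) can be satisfied along a sequence $\sigma_j\to2$, with $r$, $\epsilon$ and $\mathcal Q$ depending on $j$.

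*Step 1: the leading homogeneous part.* Let $\mathcal U$ be the space of Schwartz functions $u:[0,\infty)\to\mathbb R^2$ with

$$
u(0)\in\mathbb R(1,2),\qquad u'(0)\in\mathbb R(1,1),\qquad\int_0^\infty u\in\mathbb R(1,4).
$$

Let $\mathcal U_\sigma=\{u\in\mathcal U:\Delta_\sigma u''\in\mathcal U\}$. For $u\in\mathcal U$ we have $\int\Delta_\sigma u''=-\Delta_\sigma u'(0)\in\mathbb R(1,4)$, so the extra condition restricts only $u''(0)$ and $u'''(0)$. Both spaces are closed and of finite codimension in the Schwartz space. Their compactly supported elements are therefore dense in them.

Let $\mathcal Q_k$ be the operator (2) on the half-line formed from the terms of degree $k$ in the multiplier of $\mathcal Q$ and of total degree $k-1$ in its kernels. The form

$$
q_k(u,v)=\int_0^\infty u''^\top\mathcal Q_kv''
$$

is symmetric and continuous on Schwartz functions.

Let $u\in\mathcal U$ have compact support, and put $z(s)=u(\mu s)$ with $\mu$ large. Then $z\in\mathcal D$, and

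$$
\|z\|^2=\mu^{-1}\|u\|^2,\qquad V=\sum_k\mu^{3-k}q_k(u,u).
$$

If $u\in\mathcal U_\sigma$, then $z$ lies in the domain of $\bar{\mathbf A}^2$, and

$$
\dot V=2\sum_k\mu^{5-k}q_k(u,\Delta_\sigma u'')-2rV .
$$

Let $k$ be the least index for which $q_k$ does not vanish on $\mathcal U\times\mathcal U$. The second inequality in (16) shows that $k$ exists and that $k\le6$, since $V-\dot V=O(\mu^{5-k})$. Letting $\mu\to\infty$ in $V\ge0$ and $\dot V\le0$, and using density, we get

$$
q_k(u,u)\ge0\ \text{ on }\mathcal U,\qquad q_k(u,\Delta_\sigma u'')\le0\ \text{ on }\mathcal U_\sigma . \tag{18}
$$

*Step 2: the limit $\sigma_j\to2$.* Pass to a subsequence on which $k$ is constant. The restrictions to $\mathcal U$ of forms of this degree make up a finite-dimensional space, which does not depend on $j$. After normalization, a further subsequence converges to a form $q$ in this space. It is nonzero and nonnegative on $\mathcal U$. Denote a corresponding half-line operator again by $\mathcal Q_k$, with multiplier $S_ks^k$ and kernels $R_1,R_2$.

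The function $u_*=(e^{-s},2e^{-s/2})$ belongs to $\mathcal U$ and satisfies $\Delta_2u_*''=u_*$. It is a limit of elements of $\mathcal U_{\sigma_j}$: correct $u_*''(0)$ and $u_*'''(0)$ by small multiples of fixed functions with zero integral and with zero value and slope at $0$. Hence (18) gives $q(u_*,u_*)\le0$. By the Cauchy–Schwarz inequality,

$$
q(v,u_*)=0\qquad(v\in\mathcal U). \tag{19}
$$

*Step 3: $q$ has finite rank.* Take $v=\phi'$ in (19), with $\phi\in C_c^\infty(0,\infty)^2$. This shows that $\mathcal Q_ku_*''$ has zero third derivative, so it is a polynomial. Write

$$
(R_2-R_1)(s,s+t)=\sum_{i<k}C_is^{k-1-i}t^i .
$$

For $\lambda>0$ and $a\in\mathbb R^2$,

$$
\mathcal Q_k(e^{-\lambda s}a)=\text{polynomial}+e^{-\lambda s}\Big(S_ks^k+\sum_{i<k}\frac{i!}{\lambda^{i+1}}C_is^{k-1-i}\Big)a .
$$

Now $u_*''=e^{-s}(1,0)+\frac12e^{-s/2}(0,1)$, and the functions $1,e^{-s},e^{-s/2}$ are independent over the polynomials. Both columns of $S_k$ and of each $C_i$ therefore vanish. So $R_1=R_2$, and for some matrices $K_{il}$,

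$$
q(u,u)=\sum_{i+l=k-1}m_i^\top K_{il}m_l,\qquad m_i=\int_0^\infty s^iu''\,ds .
$$

*Step 4: contradiction.* As $u$ ranges over $\mathcal U$, the moments $m_i$ vary independently. The first three are $m_0=-u'(0)$, $m_1=u(0)$ and $m_2=2\int u$. Each of these three ranges over a line, spanned by its value at $u_*$.

The sum of the terms with $i\ne l$ does not involve the middle moment $m_{(k-1)/2}$, which we may set to zero when $k$ is odd. This sum is therefore nonnegative. It changes sign when all $m_l$ with $l>(k-1)/2$ change sign, so it vanishes.

If $k$ is even, it follows that $q=0$. If $k$ is odd, then $q(u,u)=m_i^\top K_{ii}m_i$ with $i=(k-1)/2\le2$, and $q(u_*,u_*)=0$ again forces $q=0$ on $\mathcal U$. This contradicts Step 2. ∎
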